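# Extreme residuals in minimax regression with a growing number of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit theorem of Ivanov, Matsak and Polotskiy for the maximal absolute residual of the minimax estimator is extended to models of growing dimension. For every replicated design we give an explicit error bound, whose dependence on the dimension has optimal order. For designs with Gaussian regressors we find the limit law in closed form and the exact rate of the estimator.

## 1 Introduction

Let the observations follow the linear regression model
$$y_j=\sum_{i=1}^q\theta_ix_{ji}+\epsilon_j,\qquad j=1,\dots,N,$$
where the errors $\epsilon_j$ are i.i.d. with distribution function (d.f.) $F$. The design has $k$ points $v_1,\dots,v_k\in\mathbb R^q$, each used $n$ times. Thus $N=kn$, the indices split into groups $I_1,\dots,I_k$ of size $n$, and $x_j=v_l$ for $j\in I_l$. Let $V$ be the matrix with rows $v_l$, and put
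$$Z_{nl}=\max_{j\in I_l}\epsilon_j,\qquad W_{nl}=\min_{j\in I_l}\epsilon_j,$$
$$R_{nl}=Z_{nl}-W_{nl},\qquad Q_{nl}=\tfrac12(Z_{nl}+W_{nl}),\qquad M=\tfrac12\max_lR_{nl}.$$

**Definition 1.** A minimax estimator (MME) $\hat\theta$ is any minimizer of $\max_j|y_j-x_j\cdot\vartheta|$ over $\vartheta\in\mathbb R^q$. The minimal value $\hat\Delta$ is the maximal absolute residual.

Ivanov, Matsak and Polotskiy [5] considered symmetric errors from a domain of maximum attraction, with $V$ fixed and $n\to\infty$. Their main theorem says that the normalized $\hat\Delta$ converges in distribution to the value of a random linear programming problem (LPP). They also bounded the rate of $\hat\theta$, and showed that $\hat\Delta=M$ when $V$ is square and nonsingular. Knight [7] found the limit law of the MME for more general designs, again with $q$ fixed.

Yi and Neykov [13] pointed out that this theory gives neither a rate of convergence to the limit law nor the dependence on $q$. They proved nonasymptotic bounds on $\|\hat\theta-\theta\|$ for uniform errors. For a Gaussian design without replicates and with $q$ proportional to $N$, the first-order limit of $\hat\Delta$ follows from the feasibility threshold of Sifaou, Kammoun and Alouini [11]. First-order asymptotics for a related random LPP are given in [2].

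Here we study the distribution of $\hat\Delta$ when $k$ and $q$ grow. The following identity separates two effects. For $t\ge0$ set
$$J_l(t)=\{y:|y-Q_{nl}|\le(t-R_{nl}/2)_+\},\qquad B_t=J_1(t)\times\dots\times J_k(t).$$

**Statement 1.** *For every $V$ we have $\hat\Delta=\max(M,\tilde\Delta)$, where $\tilde\Delta=\min\{t\ge0:V\mathbb R^q\cap B_t\ne\emptyset\}$.*

We first strengthen the main theorem of [5] to an inequality valid for all $V$, $k$ and $q$. We then evaluate the law of $\hat\Delta$ for generic designs. For light tails it is asymptotically that of the maximum of $M$ and an independent normal variable. With replicates, the formula $\hat\Delta=M$, known for $k=q$, holds with probability tending to one whenever $k=o(q^2)$. For heavy tails the transition takes place already at $q\asymp\ln k$.

## 2 The main theorems

We use standard facts of extreme value theory [10]. Write $\bar F=1-F$ and $H=-\ln G$. The relation $F\in D(G)$ means that, for some $a_m$ and $b_m>0$,
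$$H_m(y):=m\bar F(a_m+y/b_m)\to H(y),\qquad m\to\infty.\tag{1}$$
We allow real $m$. The convergence is locally uniform where $H$ is finite. There are three types:

- Type I: $G=\Phi_\alpha$, with $H(y)=y^{-\alpha}$ for $y>0$.
- Type II: $G=\Psi_\alpha$, with $H(y)=(-y)_+^\alpha$.
- Type III: $G=\Lambda$, with $H(y)=e^{-y}$.

As in [5], we assume throughout:

**(A1)** the errors are symmetric;

**(A2)** $F\in D(G)$.

Put $v_{k+l}=-v_l$ and
$$\mathcal L(\zeta)=\min_{d\in\mathbb R^q}\max_{1\le i\le2k}(\zeta_i-v_i\cdot d).$$
Let $\Delta_0=\mathcal L(\zeta)$, where $\zeta_1,\dots,\zeta_{2k}$ are independent with d.f. $G$. By duality, this is the limit variable of [5, Theorem 1].

**Theorem 1.** *Let $n\ge2$, $0<\delta\le1/4$, $\ell=\ln(k/\delta)$, and*
$$\omega=\sup\Big\{\Big|\ln\frac{H_n(y)}{H(y)}\Big|:\ \frac{\delta}{8k}\le H(y)\le8\ell\Big\}.$$
*For all $k$, $q$ and $V$,*
$$\sup_x\big|\mathbb P(b_n(\hat\Delta-a_n)\le x)-\mathbb P(\Delta_0\le x)\big|\le4\delta+\sqrt{q+1}\,\Big(\frac\omega2+\frac\ell n\Big).\tag{2}$$

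For fixed $k$ and $\delta$, relation (1) gives $\omega\to0$. Hence (2) contains Theorem 1 of [5] and makes it uniform in $V$.

**Example 1.** Take uniform errors on $[-1,1]$, with $a_n=1$, $b_n=n/2$, or Laplace errors, with $a_n=\ln(n/2)$, $b_n=1$. If $n\ge16\ln N$ and $\delta=1/n$, then $\omega=0$, and the right side of (2) is $(4+\sqrt{q+1}\ln N)/n$. So the approximation by $\Delta_0$ holds for every design as soon as $\sqrt q\ln N=o(n)$.

To obtain explicit laws we use two more conditions.

**(A3)** $G$ is of type II or III, and $H_m(-y)\le Ce^{Cy}$ for some $C$, all $y\ge0$ and all large $m$.

**(A4)** $V=(\Xi,U)$. Here $\Xi$ is a $k\times r$ matrix of independent standard normal variables, independent of the errors, and $U$ is an arbitrary nonrandom $k\times p$ matrix, with $r+p=q$.

In particular, $U$ may contain a constant term. The next lemma helps to verify (A3).

**Lemma 1.** *Condition (A3) holds in each of the following cases:*

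1. *$G$ is of type II;*
2. *$G=\Lambda$ and $\ln\bar F$ is concave, as for normal, Laplace and logistic errors;*
3. *$\bar F(x)=\frac12\exp(-x^\beta)$ for $x\ge0$, with $\beta>0$.*

Below, $g$ is a standard normal variable independent of the errors, and $\mathcal N$ is its d.f. Set $m=2N/q$, $a=a_m$, $b=b_m$, and
$$t_N=\inf\Big\{t>0:\ N\inf_{s\ge0}\mathbb E(|g-s\epsilon_1|-st)_+^2\le q\Big\}.$$
This is the threshold equation of [11], used here when $q/N\to0$.

Define constants $\tau,\rho,\sigma$ as follows. For type III,
$$\tau=1,\qquad\rho=\sqrt2,\qquad\sigma=2.$$
For type II, let $\mu_\beta(z)=\mathbb E(g+z)_+^\beta$, and let $z$ be the unique positive root of
$$2\mu_{\alpha+2}(z)=(\alpha+1)(\alpha+2)\mu_\alpha(z).\tag{3}$$
Then
$$\rho=\mu_\alpha(z)^{-1/\alpha},\qquad\tau=-z\rho,\qquad\sigma=\frac{z\rho}\alpha\Big(\frac{12(z^2+2\alpha+3)}{(\alpha+3)(\alpha+4)}-2\Big)^{1/2}.$$

**Theorem 2.** *Assume (A1)–(A4). Let $q\to\infty$, $q/k\to0$, and $p=O(q^\gamma)$ for some $\gamma\in[0,1/2)$. The number $n\ge1$ may vary arbitrarily. Then $b(t_N-a)\to\tau$ and*
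$$\sup_t\Big|\mathbb P(\hat\Delta\le t)-\mathbb P(R_{n1}\le2t)^k\,\mathcal N\Big(\frac{b\sqrt q\,(t-t_N)}\sigma\Big)\Big|\to0.\tag{4}$$
*If $n\ge2$, or if $q\le k^{1-\delta}$ for some $\delta>0$, then (4) also holds in probability with $\mathbb P(\hat\Delta\le t\mid V)$ in place of $\mathbb P(\hat\Delta\le t)$.*

The last assertion concerns fixed designs, as in [5]. It covers all $\Xi$ outside a set of Gaussian measure $o(1)$.

**Corollary 1.** *Assume (A1)–(A4).*

(i) *If $n\ge2$, $k\to\infty$ and $r^2/k\to\infty$, then $\mathbb P(\hat\Delta=M)\to1$.*

(ii) *Under the conditions of Theorem 2, for type II,*
$$\mathbb P(\hat\Delta>M)=\exp\Big(-\frac{\Gamma(\alpha+1)^2|2\tau|^{2\alpha}}{4\Gamma(2\alpha+1)}\cdot\frac{n-1}n\cdot\frac{q^2}k\Big)+o(1).$$

Let $\hat d=(\hat\theta_i-\theta_i)_{i\le r}$ be the estimation error for the coefficients of $\Xi$.

**Theorem 3.** *Under the conditions of Theorem 2, $\hat d$ is a.s. unique on $\{\hat\Delta>M\}$, and for every $\delta>0$,*
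$$\mathbb P\big(\hat\Delta>M,\ \big|b\|\hat d\|-\rho\big|\ge\delta\big)\to0.$$
*Suppose also that $\mathbb P(\hat\Delta>M)\to1$. This holds if $n=1$, and for type II if $q^2=o(k)$. Then any fixed number of coordinates of $b\sqrt q\,\hat d$ converge in distribution to independent $N(0,\rho^2)$ variables.*

For type I, let $\eta_1>\eta_2>\dots$ be the points of a Poisson process on $(0,\infty)$ with mean number $y^{-\alpha}$ of points above $y$.

**Theorem 4.** *Assume (A1), $F\in D(\Phi_\alpha)$, and (A4) with $p=0$. Let $n\ge2$, $k\to\infty$, $q<k$, and $q/(2\ln k)\to c\in[0,\infty]$. Then for every $x>0$, in probability,*
$$\mathbb P(b_{2N}\hat\Delta\le x\mid V)\to\mathbb P\Big(\eta_1\le2x,\ \sum_i(\eta_i/x-1)_+^2\le c\Big).$$
*The limit equals $\Phi_\alpha(x)$ for $c=0$ and $\Phi_\alpha(2x)$ for $c=\infty$.*

**Example 2.** For uniform errors on $[-1,1]$ we have $\alpha=1$, $a=1$ and $b=N/q$. Equation (3) becomes $z^3\mathcal N(z)=(1-z^2)\mathcal N'(z)$, which gives
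$$z\approx0.639,\qquad\tau\approx-0.801,\qquad\rho\approx1.25,\qquad\sigma\approx0.894.$$
Since $H_m=\min(H,m)$, the error in (9) below is $O(e^{-cm^2})$ for some $c>0$. Hence $b(t_N-1)=\tau+O(e^{-cm^2})$. Let $p=0$ and $q\to\infty$. If $q^2=o(k)$, or if $n=1$ and $q\le N/\ln N$, then
$$\frac{N(1-\hat\Delta)-|\tau|q}{\sqrt q}\xrightarrow{D}N(0,\sigma^2),\qquad\frac Nq\|\hat\theta-\theta\|\xrightarrow{P}\rho.\tag{5}$$
For $n=1$, the upper and lower bounds on this norm in [13, Example 2.10] have orders $q\ln q/N$ and $q/(N\ln^{3/2}N)$.

**Remark 1.** The order $\sqrt q$ of the factor multiplying $\omega$ in (2) is optimal. Take uniform errors, $p=0$, $n=q$, $k=q^3$. By Theorem 2 we can fix matrices $V$ for which the first relation in (5) holds. With $b_n=n/2$, the left side of (2) tends to zero. Now multiply $b_n$ by $1+q^{-1/2}$. Then $\omega\sim q^{-1/2}$, while the normalized residual moves by $|\tau|/\sigma$ standard deviations. So the left side of (2) stays away from zero.

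**Remark 2.** Theorem 2 cannot hold for all designs. If $V$ has rank one, the effective number of parameters does not grow. We do not know whether it holds for non-Gaussian matrices $\Xi$ with independent entries. Type III laws that violate (A3), such as those with lognormal tails, are covered only by Theorem 1.

## 3 Proofs of the main results

The letters $C,c$ denote positive constants that may change from line to line, except for the limit $c$ in Theorem 4. We write w.h.p. for "with probability tending to one".

**Proof of Statement 1.** We have
$$\max_{j\in I_l}|\epsilon_j-y|=R_{nl}/2+|y-Q_{nl}|.\tag{6}$$
So $\hat\Delta\le t$ if and only if $M\le t$ and $V\mathbb R^q$ meets $B_t$. ∎

The next lemma is the key to Theorem 1. Conditioning on the at most $q+1$ active constraints is a device of scenario optimization; see [3].

**Lemma 2.** *Let $\phi(\lambda)=\mathbb P(\mathcal L(\zeta)\le x)$, where the $\zeta_i$ are independent with d.f. $G^\lambda$, $\lambda>0$. Then $|\phi(\lambda)-\phi(1)|\le\frac12\sqrt{q+1}\,|\ln\lambda|$.*

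*Proof.* The variables $E_i=\lambda H(\zeta_i)$ are standard exponential. Differentiating the joint density gives
$$\lambda\phi'(\lambda)=\mathbb E[\mathbf 1\{\mathcal L(\zeta)\le x\}\Sigma],\qquad\Sigma=\sum_{i=1}^{2k}(1-E_i).$$

Let $(\Delta,d)$ minimize first $\Delta$ and then $\|d\|$ under the constraints $\Delta+v_i\cdot d\ge\zeta_i$. This solution is unique. Let $A$ be the set of constraints that hold with equality. The vector $\zeta_A$ lies in a subspace of dimension at most $q+1$ determined by $A$. Since $\zeta$ has a density, $|A|\le q+1$ a.s.

For a set $I$, consider the same problem with only the constraints in $I$. Then $A=I$ if and only if this problem has a solution at which all constraints in $I$ are equalities and all the others are strict. Sufficiency is clear. For necessity, if the smaller problem had a point better than $(\Delta,d)$, a short step towards it would improve the solution of the full problem.

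Hence $(\Delta,d)$ is measurable with respect to $\mathcal F=\sigma(A,\zeta_A)$. Given $\mathcal F$, the $E_i$ with $i\notin A$ are independent exponential variables conditioned to exceed the levels $\lambda H(\Delta+v_i\cdot d)$. Each has conditional variance $1$. Therefore
$$\operatorname{Var}\mathbb E(\Sigma\mid\mathcal F)=2k-\mathbb E(2k-|A|)\le q+1.$$
An indicator has variance at most $1/4$, so the Cauchy–Schwarz inequality gives $|\lambda\phi'(\lambda)|\le\frac12\sqrt{q+1}$. ∎

**Proof of Theorem 1.** We have $b_n(\hat\Delta-a_n)=\mathcal L(\zeta^{(n)})$, where
$$\zeta^{(n)}_l=b_n(Z_{nl}-a_n),\qquad\zeta^{(n)}_{k+l}=b_n(-W_{nl}-a_n).$$
Put $\varepsilon=\omega+2\ell/n$. We may assume $\varepsilon<2$, since otherwise (2) is trivial.

Take independent standard exponential variables $E_1,\dots,E_{2k}$ and set
$$u_l=1-e^{-E_l/n},\qquad u_{k+l}=e^{-E_l/n}\big(1-e^{-E_{k+l}/(n-1)}\big).$$
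The pair $(u_l,1-u_{k+l})$ is distributed as the minimum and maximum of $n$ uniform variables. By the quantile transformation and (A1), we may assume that, a.s., for all $i$ and $y$,
$$\zeta_i^{(n)}\le y\iff H_n(y)\le nu_i.$$

With probability at least $1-4\delta$, all $E_i$ lie in $[\delta/k,\ell]$. On this event, the inequalities $e^{-v/2}\le(1-e^{-v})/v\le1$ give $|\ln(nu_i/E_i)|<2\ell/n$. Define $\zeta_i^\pm$ by $H(\zeta_i^\pm)=e^{\mp\varepsilon}E_i$. Since $e^\varepsilon<8$, the definition of $\omega$ yields
$$H_n(\zeta_i^+)\le e^{-2\ell/n}E_i<nu_i<e^{2\ell/n}E_i\le H_n(\zeta_i^-).$$
Thus $\zeta_i^-<\zeta_i^{(n)}\le\zeta_i^+$ for all $i$.

The function $\mathcal L$ is nondecreasing in each coordinate, and $\zeta^\pm$ has independent coordinates with d.f. $G^\lambda$, $\lambda=e^{\pm\varepsilon}$. So
$$\phi(e^\varepsilon)-4\delta\le\mathbb P(\mathcal L(\zeta^{(n)})\le x)\le\phi(e^{-\varepsilon})+4\delta,$$
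and Lemma 2 gives (2). ∎

**Proof of Lemma 1.** By convergence of types, (A3) does not depend on the choice of normalizing constants.

1. Take $a_m=x_F$, the right endpoint of $F$. The function $u(h)=\bar F(x_F-h)$ is bounded, nondecreasing and regularly varying at zero. Hence $u(2h)\le Cu(h)$ for all $h>0$, and so $H_m(-y)\le C(1+y)^CH_m(-1)$.

2. The concave functions $y\mapsto\ln H_m(-y)$ converge to $y$ at $y=-1$ and $y=0$. So they are eventually at most $1+2y$ on $[0,\infty)$.

3. Take $\bar F(a_m)=1/m$ and $b_m=\beta a_m^{\beta-1}$. Then use $a^\beta-(a-u)_+^\beta\le\max(1,\beta)a^{\beta-1}u$ for $u\ge0$. ∎

From now on (A4) holds, and $L$ is the column space of $U$. Let $\bar g=(g_1,\dots,g_k)$ be a standard normal vector independent of everything else. For $t>0$, $s\ge0$ and $j\in I_l$, put
$$\xi_j(s)=(|g_l-sb\epsilon_j|-sbt)_+,\qquad Y_l(s)=\sum_{j\in I_l}\xi_j(s)^2,$$
$$S(s)=\operatorname{dist}^2(\bar g,sbB_t+L),\qquad S_1(s)=\operatorname{dist}^2(\bar g,sbB_t),\qquad S_2(s)=\sum_lY_l(s).$$
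All these functions are convex in $s$. By (6),
$$S\le S_1\le\sum_l\max_{j\in I_l}\xi_j^2\le S_2,\tag{7}$$
and the middle inequality is an equality when $M\le t$. Let $T=\min_{s\ge0}S(s)$; it does not depend on $b$.

We need two facts of conic geometry. Let $\mathcal C$ be a closed convex cone in a Euclidean space, and let $\nu$ be the integer random variable whose law is given by the intrinsic volumes of the polar cone.

- The squared distance from a standard normal vector to $\mathcal C$ has the mixed law $\chi^2_\nu$ (the Steiner formula [9]).
- If $\mathcal C$ is not a subspace, a uniformly distributed proper subspace of dimension $r\geq1$ meets $\mathcal C\setminus\{0\}$ with probability between $\mathbb P(\nu<r)$ and $\mathbb P(\nu\le r)$ (the Crofton formula and interlacing [1, (5.10) and Proposition 5.9]).

Goldstein, Nourdin and Peccati [4] used these facts to obtain Gaussian phase transitions for nonrandom cones; see also [6]. We follow that route, with a cone that depends on the errors.

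**Lemma 3.** *Let $q<k$ and $r\geq1$. There is an integer random variable $\nu$ such that, given the errors $\epsilon$, the variable $T$ has the law of $\chi^2_\nu$, and*
$$\mathbb P(\nu<r\mid\epsilon)\le\mathbb P(\tilde\Delta\le t\mid\epsilon)\le\mathbb P(\nu\le r\mid\epsilon)+\mathbf 1\{0\in B_t+L\}.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $L^\perp$, and let $\mathcal C\subset L^\perp$ be the cone generated by the polytope $\Pi B_t$. Then $T=\operatorname{dist}^2(\Pi\bar g,\mathcal C)$.

If $0\in\Pi B_t$, then $\tilde\Delta\le t$. Otherwise $\mathcal C$ is not a subspace, and $\tilde\Delta\le t$ exactly when $\Pi\Xi\mathbb R^r$ meets $\mathcal C\setminus\{0\}$. This subspace is uniformly distributed in $L^\perp$, so the two facts apply. ∎

In Lemmas 4–6 the conditions of Theorem 2 are in force. Put $s_*=1/\rho$ and $t(y)=t_N+\sigma y/(b\sqrt q)$. Define
$$K_0(x,s)=\mathbb EH(x+g/s),\qquad K_i(x,s)=\int_0^\infty iu^{i-1}\,\mathbb EH\Big(x+\frac{u+g}s\Big)du,\quad i\ge1.$$

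**Lemma 4.** (i) *Let $t=a+x/b$, $i\geq1$ and $j\in I_l$. Uniformly for $(x,s)$ in compact subsets of $\mathbb R\times(0,\infty)$, for large $m$,*
$$m\,\mathbb E(\xi_j^i\mid g_l)\le Ce^{C|g_l|},\tag{8}$$
$$(N/q)\,\mathbb E\xi_j^i\to K_i(x,s),\tag{9}$$
$$(k/q)\,\mathbb EY_l^i\to K_{2i}(x,s).\tag{10}$$

(ii) *The function $K_2(\tau,\cdot)$ has the unique minimizer $s_*$. Moreover, $K_2(\tau,s_*)=1$ and $K_4(\tau,s_*)=2+\varkappa^2$ with $\varkappa>0$.*

(iii) *We have $b(t_N-a)\to\tau$. If $t=t(y_N)$ and $y_N\to y\in\mathbb R$, then the minimizers of $\mathbb ES_2$ tend to $s_*$, and*
$$\min_s\mathbb ES_2(s)=q-\varkappa y\sqrt q+o(\sqrt q).$$

*Proof.* (i) For large $m$ we have $t>0$. By symmetry,
$$m\,\mathbb E(\xi_j^i\mid g_l)=\sum_\pm\int_0^\infty iu^{i-1}H_m\Big(x+\frac{u\pm g_l}s\Big)du.$$
For every $\beta>0$ we have $H_m(y)\le C_\beta y^{-\beta}$ for $y\ge1$ and large $m$. For type II the left side vanishes. For type III, use the representation
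$$\bar F(x)=c(x)\exp\Big(-\int_{x_0}^x\frac{du}{f(u)}\Big),$$
where $c(x)$ has a positive limit, $f'\to0$ and $b_m\sim1/f(a_m)$ [10, Section 1.1]. It gives $H_m(y)\le C(1+\varepsilon y)^{-1/\varepsilon}$ for each $\varepsilon>0$ and large $m$.

Split the integral at $u=2|g_l|+C$. Use (A3) below this point and the last bound above it. This proves (8), and dominated convergence gives (9). The $\xi_j$, $j\in I_l$, are independent given $g_l$, and $n/m=q/(2k)\to0$. So (8) gives $\mathbb EY_l^i=n\mathbb E\xi_j^{2i}+O(q^2/k^2)$, which proves (10).

(ii) Let $\kappa(x)=\min_sK_2(x,s)$. For type III,
$$K_i=i!\,s^i\exp\big(-x+1/(2s^2)\big).$$
The minimizer is $1/\sqrt2$ and $\kappa(x)=e^{1-x}$. At $(\tau,s_*)$ we get $K_1=1/\sqrt2$ and $K_4=6$.

For type II and $x<0$, put $z=-sx$. Then
$$A_i:=\frac{K_i}{i!}=\frac{s^{-\alpha}\mu_{\alpha+i}(z)}{(\alpha+1)\cdots(\alpha+i)}.$$
Gaussian integration by parts gives $(\alpha+i+1)A_{i+1}=zA_i+A_{i-1}$. Hence
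$$s\,\partial_sK_2=2(zA_1-\alpha A_2)=2(K_2-K_0).$$
The function $K_2(x,\cdot)$ is convex by (9), is analytic, and tends to infinity at $0$ and at $\infty$. So it has exactly one critical point. This proves that (3) has a unique positive root, and that $\kappa(x)=|x/\tau|^\alpha$.

At $(\tau,s_*)$ we have $K_0=K_2=1$, and the recurrence gives
$$K_1=\frac\alpha{2z},\qquad K_4=\frac{12(z^2+2\alpha+3)}{(\alpha+3)(\alpha+4)}.$$
The $K_i$ are moments of a positive measure, so $K_1^2\le K_0K_2$. Thus $z\ge\alpha/2$, which implies $K_4>3$.

For both types we have obtained
$$2s_*K_1(\tau,s_*)\,\sigma=\varkappa.\tag{11}$$

(iii) Let $f_N(x,s)=\mathbb ES_2(s)/q$ and $\kappa_N(x)=\inf_sf_N(x,s)$. By (9) and convexity, for $x$ near $\tau$ the minimizers of $f_N(x,\cdot)$ converge uniformly to that of $K_2(x,\cdot)$. So near $\tau$ the nonincreasing functions $\kappa_N$ are eventually continuous and converge to $\kappa$. Since $\kappa$ is strictly decreasing there, $x_N=b(t_N-a)$ tends to $\tau$, and $\kappa_N(x_N)=1$.

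By (9), $\partial_xf_N\to-2sK_1$ locally uniformly. Let $x_N'\to\tau$. Evaluating each of $f_N(x_N,\cdot)$ and $f_N(x_N',\cdot)$ at a minimizer of the other gives
$$\kappa_N(x_N')-1=-\big(2s_*K_1(\tau,s_*)+o(1)\big)(x_N'-x_N).$$
Now apply (11). ∎

If $n\ge2$ and $b(t-a)\to\tau$, then
$$\mathbb P(R_{n1}>2t)\ge\big(1-F(t)^{\lfloor n/2\rfloor}\big)^2\ge c\,q^2/k^2,\qquad\mathbb P(M\le t)\le e^{-cq^2/k}.\tag{12}$$
For the first inequality, require an error above $t$ in one half of the group and an error below $-t$ in the other half.

**Lemma 5.** *Let $b(t-a)\to\tau$ and $\mathbb P(M\le t)\to\pi>0$. Put $\mathcal S=[s_*/2,2s_*]$. Under $\mathbb P^*=\mathbb P(\cdot\mid M\le t)$, we have $S(s)/q\to K_2(\tau,s)$ in probability for each $s\in\mathcal S$, and*
$$\frac{T-\min_s\mathbb ES_2(s)}{\sqrt q}\xrightarrow{D}N(0,2+\varkappa^2).$$
*Here $\mathbb E$ is the unconditional expectation.*

*Proof.* Since $\pi>0$, estimates in probability under $\mathbb P$ remain valid under $\mathbb P^*$. By convexity, on $\mathcal S$ we have $\xi_j(s)\le\bar\xi_j:=\xi_j(s_*/2)+\xi_j(2s_*)$.

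*Step 1: the effect of replicates.* If $n=1$, then $S_1=S_2$. If $n\ge2$, then $q^2=O(k)$ by (12). On $\{M\le t\}$, (7) gives
$$\sup_{\mathcal S}(S_2-S_1)\le\sum_l\ \sum_{i\ne j\in I_l}\bar\xi_i\bar\xi_j.$$
By (8), the right side has expectation $O(kn^2/m^2)=O(q^2/k)=O(1)$.

*Step 2: the effect of $U$.* We show that $\sup_{\mathcal S}(S_1-S)=o_P(\sqrt q)$, using an offset Rademacher bound in the manner of [8].

Fix $\varepsilon>0$ with $\gamma+2\varepsilon<1/2$. By (9), $\mathbb E\sum_j\bar\xi_j^{\,i}=O(q)$ for every $i$. So w.h.p. $\max_j\bar\xi_j\le q^\varepsilon$ and $\sum_j\bar\xi_j\le q^2$. For $s\in\mathcal S$, let $w_l$ be $g_l$ minus its projection onto $sbJ_l(t)$. Then $S_1=\sum w_l^2$, and w.h.p., simultaneously for all $s\in\mathcal S$,
$$\max_l|w_l|\le q^\varepsilon,\qquad\sum_l|w_l|\le q^2.\tag{13}$$

Fix $s$. Under $\mathbb P$ the $w_l$ are independent and symmetric. Condition on values of $|w_l|$ that satisfy (13).

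For $y\in L$, let $\bar y_l$ be the point of $[-|w_l|,|w_l|]$ nearest to $y_l$. Then
$$\operatorname{dist}(g_l-y_l,sbJ_l(t))\ge|w_l-\bar y_l|.$$
Round $\bar y_l$ towards zero to a multiple $\check y_l$ of $q^{-2}$. We obtain
$$S_1-S\le\sup_{y\in L}\sum_l(2w_l\bar y_l-\bar y_l^2)\le2+\max_{y\in L}\sum_l(2w_l\check y_l-\check y_l^2).$$
The vector $\check y$ is determined by the signs of the affine functions $y_l\pm iq^{-2}$, $1\le i\le q^2|w_l|$. There are at most $2q^4$ of them and $\dim L\le p$. By the usual count of faces of a hyperplane arrangement, $\check y$ takes at most $(4q^4+1)^p$ values.

For each value, $\cosh u\le e^{u^2/2}$ shows that
$$\exp\Big(\tfrac12q^{-2\varepsilon}\sum_l(2w_l\check y_l-\check y_l^2)\Big)$$
has conditional expectation at most $1$. So with conditional probability at least $1-q^{-2}$,
$$S_1-S\le2+2q^{2\varepsilon}\big(p\ln(4q^4+1)+2\ln q\big)=o(\sqrt q).$$

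Apply this at $q$ equally spaced points of $\mathcal S$. On $[s_*/4,4s_*]$, the nonnegative convex functions $S$ and $S_1$ are bounded by $S_2(s_*/4)+S_2(4s_*)=O_P(q)$. Hence their Lipschitz constants on $\mathcal S$ are $O_P(q)$, and passing from the grid to $\mathcal S$ costs $O_P(1)$.

*Step 3: minimization in $s$.* Let $D=S_2-\mathbb ES_2$. By (10), $\operatorname{Var}D(s)=O(q)$. Together with Steps 1 and 2, this proves the first assertion. By convexity, a minimizer $\hat s$ of $S$ tends to $s_*$ in $\mathbb P^*$-probability.

Where $\xi_j>0$, we have $s\,\xi_j'=\xi_j\pm g_l$. So $|(\xi_j^2)'|\le C\xi_j(\xi_j+|g_l|)$ on $\mathcal S$, and (8) gives $\mathbb ED'(s)^2\le Cq$. Integrating, for small $\delta$,
$$\mathbb E\sup_{|s-s_*|\le\delta}|D(s)-D(s_*)|\le C\delta\sqrt q.$$
Let $s_N\to s_*$ minimize $\mathbb ES_2$. Then
$$D(\hat s)+o_P(\sqrt q)\le T-\min_s\mathbb ES_2\le D(s_N).$$
Consequently $T-\min_s\mathbb ES_2=D(s_*)+o_P(\sqrt q)$ under $\mathbb P^*$.

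*Step 4: the normal limit.* Put $\bar Y=(Y_1(s_*)-\mathbb EY_1(s_*))/\sqrt q$. By (10),
$$k\,\mathbb E\bar Y^2\to2+\varkappa^2,\qquad k\,\mathbb E\bar Y^4\to0.$$
Since $\pi>0$, we have $\mathbb P(R_{n1}>2t)=O(1/k)$. Hölder's inequality gives $\mathbb E[|\bar Y|;R_{n1}>2t]=o(1/k)$. Therefore
$$\mathbb E\big(e^{iu\bar Y}\mid R_{n1}\le2t\big)=1-\frac{(2+\varkappa^2)u^2+o(1)}{2k}.$$
The groups remain independent under $\mathbb P^*$, so taking the $k$th power completes the proof. ∎

**Lemma 6.** *Let $b(t-a)\to\tau$ and $\delta>0$. Then*
$$\mathbb P\Big(M\le t,\ \ \Xi d\in B_t+L\ \text{ for some $d$ with }\big|b\|d\|-\rho\big|\ge\delta\Big)\to0.$$
*In particular, $\mathbb P(M\le t,\ 0\in B_t+L)\to0$.*

*Proof.* Passing to subsequences, we may assume $\mathbb P(M\le t)\to\pi>0$. By Lemma 5, Lemma 4(ii) and convexity, w.h.p. under $\mathbb P^*$,
$$S(2s_*)>S(s_*),\qquad\inf\{S(s):s>0,\ |1/s-\rho|\ge\delta\}\ge(1+c)q.\tag{14}$$
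If $0\in B_t+L$, then $S$ is nonincreasing. So (14) excludes $d=0$.

For $d\neq0$ we use Gordon's inequality in the form [12, Theorem 3(i)]. For compact sets $\mathcal D$, $\mathcal U$, a continuous function $\psi$, and an independent standard normal vector $\bar h\in\mathbb R^r$, it gives
$$\mathbb P\Big(\min_{d\in\mathcal D}\max_{u\in\mathcal U}\,[u\cdot\Xi d-\psi(u)]\le0\Big)\le2\,\mathbb P\Big(\min_{d\in\mathcal D}\max_{u\in\mathcal U}\,\big[\|d\|\,u\cdot\bar g+\|u\|\,\bar h\cdot d-\psi(u)\big]\le0\Big).$$
Apply it conditionally on the errors. Let $\mathcal U$ be the unit sphere of $L^\perp$, let $\psi$ be the support function of $B_t$, and let $\mathcal D$ be a compact subset of $\{d\ne0:|b\|d\|-\rho|\ge\delta\}$.

The event on the left says that $\Xi d\in B_t+L$ for some $d\in\mathcal D$. Under (14), the inner maximum on the right equals
$$\|d\|\sqrt{S\big(1/(b\|d\|)\big)}+\bar h\cdot d\ \ge\ \|d\|\big(\sqrt{(1+c)q}-\|\bar h\|\big).$$
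This is positive w.h.p., and the exceptional event does not depend on $\mathcal D$. Let $\mathcal D$ increase to the whole set. ∎

**Proof of Theorem 2.** The relation $b(t_N-a)\to\tau$ is in Lemma 4. We first show that, for $A>0$,
$$\limsup\mathbb P(\tilde\Delta>t(A))\le C/A^2.\tag{15}$$
Take $t=t(A)$ and let $s_N$ minimize $\mathbb ES_2$. Since $\mathbb P(\chi_r^2\ge r)\to1/2$, Lemma 3 and (7) give, eventually,
$$\mathbb P(\tilde\Delta>t)\le\mathbb P(\nu\ge r)\le3\,\mathbb P(T\ge r)\le3\,\mathbb P(S_2(s_N)\ge r).$$
As $r=q+o(\sqrt q)$, (15) follows from Lemma 4(iii), (10) and Chebyshev's inequality.

Note that $\mathbb P(R_{n1}\le2t)^k=\mathbb P(M\le t)$. To prove (4), it is enough to consider sequences $t=t(y_N)$ with $y_N\to y\in[-\infty,\infty]$ and $\mathbb P(M\le t)\to\pi$, and to show that
$$\mathbb P(\hat\Delta\le t)\to\pi\,\mathcal N(y).\tag{16}$$
For $\pi=0$ this follows from $\hat\Delta\ge M$. Let $\pi>0$.

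Suppose $y$ is finite. By Lemmas 3–5, under $\mathbb P^*$,
$$(\chi^2_\nu-q)/\sqrt q\xrightarrow{D}N(-\varkappa y,\,2+\varkappa^2).$$
In particular, $\nu/q\to1$ in probability. If $\varphi$ is the characteristic function of $g^2-1$, then
$$\mathbb E^*e^{iu(\chi^2_\nu-q)/\sqrt q}=\mathbb E^*\big[e^{iu(\nu-q)/\sqrt q}\varphi(u/\sqrt q)^\nu\big]=e^{-u^2}\,\mathbb E^*e^{iu(\nu-q)/\sqrt q}+o(1).$$
So $(\nu-q)/\sqrt q\xrightarrow{D}N(-\varkappa y,\varkappa^2)$. Lemmas 3 and 6 now give $\mathbb P^*(\tilde\Delta\le t)\to\mathcal N(y)$. By Statement 1, this is (16).

If $y=-\infty$, then eventually $t\le t(-A)$, and the finite case gives $\limsup\mathbb P(\hat\Delta\le t)\le\mathcal N(-A)$ for every $A$. If $y=+\infty$, then $\mathbb P(M\le t<\hat\Delta)\to0$ by (15). This proves (4).

*Fixed designs.* We show that, along the same sequences,
$$\mathbb E\big|\mathbb P(\hat\Delta\le t\mid V)-\mathbb P(\hat\Delta\le t)\big|\to0.\tag{17}$$
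This is clear if $\pi=0$ or $y=-\infty$. It is also clear if $y=+\infty$, because $M$ is independent of $V$.

In the remaining case, $q\le k^{1-\delta}$ for some $\delta>0$, either by assumption or by (12). Replacing $U$ by the zero matrix shrinks the event $\{\hat\Delta\le t\}$, and by (16) it changes its probability by $o(1)$. So we may take $U=0$.

Put $h=(\ln q)^{2/3}$. Let $\mathcal A$ be the set of groups that contain an error with $|\epsilon_j|>t-h/b$. Let $f$ be the indicator of the following event: there is $d$ with $b\|d\|\le2\rho$ such that $|\epsilon_j-(\Xi d)_l|\le t$ for all $l\in\mathcal A$ and $j\in I_l$.

By Lemma 6, $\mathbb P(\hat\Delta\le t,\ f=0)\to0$. When $f=1$, choose such a $d$ of least norm. Given the errors, it is independent of the rows of $\Xi$ outside $\mathcal A$. A union bound over the remaining observations and (A3) give
$$\mathbb P(f=1,\ \hat\Delta>t)\le2N\,\mathbb E\big[\bar F(t-2\rho|g|/b);\ 2\rho|g|>h\big]\le Cq\,e^{-ch^2}\to0.$$

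For fixed errors, write the Hoeffding decomposition $f=\sum_If_I$ with respect to the independent rows of $\Xi$. Then $f_I=0$ unless $I\subset\mathcal A$. By orthogonality and the Cauchy–Schwarz inequality,
$$\operatorname{Var}\mathbb E(f\mid\Xi)=\sum_{I\ne\emptyset}\mathbb E\big(\mathbb E(f_I\mid\Xi)\big)^2\le\sum_{I\ne\emptyset}\mathbb P(I\subset\mathcal A)\,\mathbb Ef_I^2\le\mathbb P(1\in\mathcal A).$$
By (A3), the last probability is at most $C(q/k)e^{Ch}$, which tends to zero. This proves (17).

Since the sequence $t$ was arbitrary, (17) holds uniformly in $t$, and hence also for left limits. Apply it at finitely many quantiles of $\hat\Delta$ and use monotonicity, as in the Glivenko–Cantelli theorem. This shows that the supremum over $t$ tends to zero in probability. ∎

**Proof of Corollary 1.** Under the conditions of Theorem 2, Statement 1, (4) and (15) give
$$\mathbb P(M\le t(-A))-\mathcal N(-A)-o(1)\le\mathbb P(\hat\Delta>M)\le\mathbb P(M\le t(A))+C/A^2+o(1).\tag{18}$$

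(i) Deleting columns of $V$ cannot decrease $\hat\Delta$ and does not change $M$. So keep only $\min(r,\lfloor k^{2/3}\rfloor)$ columns of $\Xi$. Then apply (12) and (18), and let $A\to\infty$.

(ii) Let $b(t-a)\to\tau$, so that $b(x_F-t)\to|\tau|$. By (1), $m\,\mathbb P(b(x_F\mp\epsilon_1)<u)\to u^\alpha$ for $u>0$. Hence
$$m^2\,\mathbb P(\epsilon_1-\epsilon_2>2t)\to\int_0^{2|\tau|}(2|\tau|-u)^\alpha\,d(u^\alpha)=\frac{\Gamma(\alpha+1)^2|2\tau|^{2\alpha}}{\Gamma(2\alpha+1)}.$$
The event $\{R_{n1}>2t\}$ is the union of the $n(n-1)$ events $\{\epsilon_i-\epsilon_j>2t\}$. If two of them occur, then at least three errors lie within $O(1/b)$ of $\pm x_F$. So the pairwise intersections have total probability $O((n/m)^3)$.

By the Bonferroni inequalities,
$$k\,\mathbb P(R_{n1}>2t)=(1+o(1))\,kn(n-1)\,\mathbb P(\epsilon_1-\epsilon_2>2t).$$
Finally, $kn(n-1)/m^2=(n-1)q^2/(4nk)$. Substitute this into (18) and let $A\to\infty$. ∎

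**Proof of Theorem 3.** Suppose $\hat\Delta>M$, so that all intervals $J_l(\hat\Delta)$ have positive length. Take $e$ in the relative interior of the set of all solutions $\hat\theta-\theta$. Let $A$ be the set of $l$ for which $v_l\cdot e$ is an endpoint of $J_l(\hat\Delta)$. For $l\in A$, the value $v_l\cdot(\hat\theta-\theta)$ is the same for all solutions. The rows $v_l$, $l\in A$, are linearly dependent, since otherwise a small change of $e$ would reduce the maximal residual.

Let $\Xi_A$ and $U_A$ consist of the rows with indices in $A$, and let $\Pi_A$ project onto the orthogonal complement of the column space of $U_A$. Almost surely, for every $A$, the Gaussian map $\Pi_A\Xi_A$ is either injective or onto this complement. Linear dependence of the rows excludes the second possibility. So $\hat d$ is unique.

Take $t=t(q^{1/4})$. Then $b(t-a)\to\tau$, and $\tilde\Delta\le t$ w.h.p. by (15). On $\{\hat\Delta>M,\ \tilde\Delta\le t\}$ we have $M\le t$ and $\Xi\hat d\in B_t+L$. Lemma 6 gives the assertion on $\|\hat d\|$.

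If $n=1$, then $M=0$, and (4) gives $\mathbb P(\hat\Delta>M)\to1$. For type II with $q^2=o(k)$, this follows from Corollary 1(ii).

Multiplying $\Xi$ on the right by an orthogonal matrix preserves its law, leaves $\hat\Delta$ and $M$ unchanged, and rotates $\hat d$. So, given $\{\hat\Delta>M\}$ and $\|\hat d\|$, the direction of $\hat d$ is uniform on the sphere of $\mathbb R^r$. Since $r/q\to1$, the normal limit follows. ∎

**Proof of Theorem 4.** Put
$$t=x/b_{2N},\qquad\lambda=\sqrt{2\ln k},\qquad D_N=\sum_j(|\epsilon_j|/t-1)_+^2.$$
The points $b_{2N}|\epsilon_j|$ converge to the Poisson process $(\eta_i)$ [10, Chapter 3]. For each $\delta\in(0,1)$, the number of errors with $|\epsilon_j|>\delta t$ is $O_P(1)$, and they lie in different groups with probability $1-O(1/k)$. As $n\ge2$, it follows that $2M=\max_j|\epsilon_j|+o_P(t)$. Hence
$$(M/t,\ D_N)\xrightarrow{D}\Big(\frac{\eta_1}{2x},\ \sum_i(\eta_i/x-1)_+^2\Big).\tag{19}$$

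On $\{M\le t\}$, (7) with $u=sbt$ gives
$$T=\min_{u\ge0}\sum_l\max_{j\in I_l}(|g_l-u\epsilon_j/t|-u)_+^2.$$
We claim that $T/\lambda^2=D_N+o_P(1)$ on this event.

For the upper bound, take $u=\lambda/(1-\delta)$. Since $\max_l|g_l|\le\lambda$ w.h.p., the errors with $|\epsilon_j|\le\delta t$ contribute nothing. The remaining $O_P(1)$ errors contribute at most $u^2(D_N+o_P(1))$, because the corresponding $g_l$ are $O_P(1)$.

For the lower bound, there are two ranges of $u$.

- If $u\ge(1-\delta)\lambda$, the groups containing an error with $|\epsilon_j|>t$ contribute at least $(1-\delta)^2\lambda^2(D_N-o_P(1))$, uniformly in $u$.
- If $u\le(1-\delta)\lambda$, consider the groups with $|g_l|>(1-\delta/2)\lambda$ and $g_l\epsilon_j\le0$ for the first $j\in I_l$. Each contributes at least $\delta^2\lambda^2/4$, and their number tends to infinity in probability.

Letting $\delta\to0$ proves the claim.

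Since $\chi^2_\nu=\nu+O_P(\sqrt\nu)$, Lemma 3 gives $\nu/\lambda^2=D_N+o_P(1)$ on $\{M\le t\}$. On this event, $0\in B_t$ if and only if $D_N=0$, and in that case $\hat\Delta\le t$. The limit of $D_N$ in (19) has no atoms in $(0,\infty)$, and $\mathbb P(D_N=0)$ converges to the mass of its atom at zero.

As $q/\lambda^2\to c$, Lemma 3 now shows that the symmetric difference of the events
$$\{\hat\Delta\le t\}\qquad\text{and}\qquad\{M\le t,\ D_N\le c\}$$
has probability tending to zero. The second event is independent of $V$, so (19) completes the proof. ∎
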